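# The Price of the Hadamard Product in Factorized Spectral Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral representation is useful when a moderate number of features describes the transition kernel. Wu and Li recently proposed replacing the joint state-action feature by a Hadamard product of a state feature and an action feature, and proved statistical guarantees assuming that the dynamics admit this CP form. We ask how many more features the CP form needs for a given control system. We consider analytic dynamics with noise level $\sigma$, a fixed relative error, and features that do not cancel at a scale larger than the kernel. A joint representation then needs order $\sigma^{-d_s}$ features. A factored one matches this order if and only if the control vector fields commute, and otherwise loses a power of $1/\sigma$. For generic dynamics we determine the loss up to constants. It is $\sigma^{-d_a/2}$ for even $d_a$ and $\sigma^{-d_a/2+1/6}$ for odd $d_a$, until it saturates at $\sigma^{-d_s}$ for $d_a\ge 2d_s$. One semi-implicit Euler step of a contact-free rigid-body model has commuting controls, whatever its inertial coupling.

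## 1 Introduction

Low-rank structure makes value learning tractable in large state spaces. Spectral methods fit the transition density by $\varphi(s,a)^\top\mu(s')$ and pass $\varphi$ to a critic [Ren et al., 2023]. FaStR [Wu and Li, 2026] fits it by $(\phi_s(s)\odot\phi_a(a))^\top m(s')$, so that no encoder takes the full state-action pair as input.

The analysis of FaStR compares the two classes at a common feature dimension and takes the CP approximation error as given. That error vanishes as the dimension grows, for any square-integrable kernel. What distinguishes one system from another is therefore how much wider the factored representation must be to match the joint one. We show that Lie brackets govern this ratio. Our contributions are:

1. **Width bounds for every system.** The rank of a matrix of Lie brackets bounds the ratio from both sides (Theorem 3.1).
2. **A characterization of free factorization.** The ratio stays bounded as the noise vanishes exactly when the controls commute. Otherwise it grows polynomially (Theorem 3.2).
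3. **The exact generic price.** For generic dynamics, in all state and action dimensions, we prove matching upper and lower bounds (Theorem 3.3).

## 2 Preliminaries

Let $\mathcal S\subset\mathbb R^{d_s}$ and $\mathcal A\subset\mathbb R^{d_a}$ be compact boxes with nonempty interior. Let $F(s,a)\in\mathbb R^{d_s}$ be real analytic near $\mathcal S\times\mathcal A$, with $D_sF$ invertible. The flow of an analytic differential equation under a held action is an example. The transition density is
$$
P_\sigma(s'\mid s,a)=\sigma^{-d_s}\,q\Big(s,a,\frac{s'-F(s,a)}{\sigma}\Big),
$$
where each $q(s,a,\cdot)$ is a probability density and $q\in L^2$. This includes Gaussian noise and state-dependent noise.

We write $\|\cdot\|$ for Lebesgue $L^2$ norms. For bounded noise, $\|P_\sigma-g\|^2$ is, up to normalization, the loss of Wu and Li with uniform reference measures. Fix any $\epsilon\in(0,1)$. The symbols $\lesssim$ and $\asymp$ refer to $\sigma\to0$, with constants depending on the system and on $\epsilon$.

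**Channels and width.** A *factored channel* is a product $f(s)u(a)h(s')$ of real $L^2$ functions. A *joint channel* is a product $\varphi(s,a)h(s')$. The widths $d_{\rm fac}$ and $d_{\rm joint}$ are the least $d$ for which there are channels $g_1,\dots,g_d$ of the given type with
$$
\Big\|P_\sigma-\sum_{k=1}^d g_k\Big\|\le\epsilon\|P_\sigma\|,
\qquad
\sum_{k=1}^d\|g_k\|^2\le\|P_\sigma\|^2. \tag{1}
$$

**The energy budget.** The second condition in (1) is automatic for a truncated SVD, so $d_{\rm joint}$ is the usual approximate rank. For CP it excludes large channels that cancel, which is the reason unconstrained CP approximation is ill-posed [de Silva and Lim, 2008]. Enlarging the budget by a factor $\sigma^{-o(1)}$ changes none of our exponents. Proposition 3.4 gives a statement with no budget, and Section 4 shows how unbudgeted width leads to the exponent of matrix multiplication.

## 3 Main Results

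### 3.1 Control Fields and Their Brackets

For each action $a$, define vector fields on the state space by
$$
Z_i^a(s)=D_sF(s,a)^{-1}\,\partial_{a_i}F(s,a),\qquad i=1,\dots,d_a .
$$
Moving the state along $Z_i^a$ has the same first-order effect as increasing the $i$-th action. Write $[Z,W]=(DW)Z-(DZ)W$.

**Definition 1.** The controls *commute* if $[Z_i^a,Z_j^b]=0$ on $\mathcal S$ for all $i,j$ and all $a,b\in\mathcal A$. The *bracket rank* $r$ is the largest rank, over $(s,a)\in\mathcal S\times\mathcal A$ and $\xi\in\mathbb R^{d_s}$, of the skew-symmetric matrix
$$
\Omega_{ij}(s,a,\xi)=\xi\cdot D_sF(s,a)\,[Z_i^a,Z_j^a](s).
$$

Both notions are invariant under separate changes of coordinates in $s$, $a$ and $s'$. Three separate encoders can absorb any such change.

### 3.2 Provable Cost of Factorization

We proceed in three steps. We bound the ratio of widths through $r$, identify when it is bounded, and then compute it for generic systems.

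**Step 1: from brackets to width.** Different actions can share channels while their effects commute to within the noise. Where $\Omega$ is nonsingular, this holds across action cells of side $\sigma^{1/2}$, and there are $\sigma^{-d_a/2}$ such cells.

**Theorem 3.1 (Bracket bounds).** *For every system, $d_{\rm joint}\asymp\sigma^{-d_s}$ and*
$$
\sigma^{-r/2}\;\lesssim\;\frac{d_{\rm fac}}{d_{\rm joint}}\;\lesssim\;\sigma^{-\min(d_s,\ d_a/3+r/6)} .
$$

*Proof.* See Appendix B.5. ∎

The bounds agree when $r=d_a$ or $r=2d_s$. The upper exponent never exceeds $d_a/2$, whereas treating each distinguishable action separately would give $d_a$.

**Step 2: when factorization is free.** The matrix $\Omega$ compares fields at the same action, so it vanishes for every single-input system. The exact criterion also compares fields at different actions.

**Theorem 3.2 (Dichotomy).** *If the controls commute, then $d_{\rm fac}\asymp d_{\rm joint}$. Otherwise there is $\kappa=\kappa(F)>0$ such that $d_{\rm fac}/d_{\rm joint}\gtrsim\sigma^{-\kappa}$.*

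*Proof.* See Appendix B.5. ∎

**Step 3: the generic exponent.** A skew-symmetric matrix of odd size is singular, so Theorem 3.1 leaves a gap for odd $d_a<2d_s$. Generically the upper bound is the correct one. Each noncommuting pair of actions costs $\sigma^{-1}$, and an unpaired action costs $\sigma^{-1/3}$.

**Theorem 3.3 (Generic price).** *For each $(d_s,d_a)$ there is a polynomial $\Delta$ in the derivatives of $F$ of order at most three, not identically zero even on control-affine maps, with the following property. If $\Delta\ne0$ at one point of $\mathcal S\times\mathcal A$, then*
$$
\frac{d_{\rm fac}}{d_{\rm joint}}\asymp\sigma^{-\theta},
\qquad
\theta=\begin{cases}
d_a/2, & d_a<2d_s \text{ and } d_a \text{ even},\\
d_a/2-1/6, & d_a<2d_s \text{ and } d_a\text{ odd},\\
d_s, & d_a\ge 2d_s .
\end{cases}
$$

*Proof.* See Appendix B.5. ∎

Wu and Li bound the norms of the encoders instead of the energy of the channels. The dichotomy also holds in those terms.

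**Proposition 3.4 (Encoder norms).** *Let $\theta$ be the exponent in any of the lower bounds above that applies to $F$. If $g=(\phi_s\odot\phi_a)^\top m$ has any finite width and $\|P_\sigma-g\|\le\epsilon\|P_\sigma\|$, then*
$$
\|\phi_s\|\,\|\phi_a\|\,\|m\|\gtrsim\sigma^{-(3d_s+\theta)/2}.
$$
*The order $\sigma^{-3d_s/2}$ is attainable if and only if the controls commute.*

*Proof.* See Appendix B.6. ∎

## 4 Examples

**Rigid-body models.** Take analytic inertia $M$, input matrix $G$ and bias force $c$. One semi-implicit Euler step of small size $h$ is
$$
v'=v+hM(x)^{-1}\big(G(x)a-c(x,v)\big),\qquad x'=x+hv'.
$$
In the local coordinates $(x,u)$ with $u=v-hM^{-1}c$, the next state is an invertible function of $(x,\,u+hM^{-1}Ga)$. The fields $Z_i^a$ therefore point along $u$ and have coefficients depending only on $x$, so they commute. Wu and Li list state-dependent underactuation among the structures expected to strain CP. For one step of this integrator, it does not change the order of the width.

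**The unicycle.** Let $F(x,y,\vartheta;a)=(x+a_1\cos\vartheta,\ y+a_1\sin\vartheta,\ \vartheta+a_2)$. Then $[Z_1^a,Z_2^a]=(\sin\vartheta,-\cos\vartheta,0)$, so $r=2$. Hence $d_{\rm joint}\asymp\sigma^{-3}$ and $d_{\rm fac}\asymp\sigma^{-4}$.

**Attitude control and the role of the budget.** Definition (1) also makes sense for $\mathcal S=\mathcal A=SO(3)$, with $s'$ equal to $sa$ perturbed by heat-kernel noise. In terms of the real irreducible representations $\pi_\ell$, of dimension $n_\ell=2\ell+1$,
$$
P_\sigma=\sum_{\ell\ge0}n_\ell\, w_\ell\operatorname{tr}\big(\pi_\ell(s)\pi_\ell(a)\pi_\ell(s')^\top\big),\qquad w_\ell=e^{-\sigma^2\ell(\ell+1)} .
$$
In orthonormal bases, the $\ell$-th term is $w_\ell n_\ell^{-1/2}$ times the tensor of $n_\ell\times n_\ell$ matrix multiplication. We have $\|P_\sigma\|^2\asymp\sigma^{-3}$, and the terms with $\ell\asymp1/\sigma$ carry all but an arbitrarily small fraction of this energy. The joint singular values are $w_\ell$ with multiplicity $n_\ell^2$, so $d_{\rm joint}\asymp\sigma^{-3}$.

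Expanding the traces with $\ell\asymp1/\sigma$ gives $O(\sigma^{-4})$ orthogonal channels. Since $|\operatorname{tr}ABC|\le\|A\|_F\|B\|_F\|C\|_F$, their sum has inner product $O(\sigma^{1/2})$ with any unit factored channel. The argument of Lemma B.1(a) then gives $d_{\rm fac}\asymp\sigma^{-4}$.

Without the budget, $\sigma^{-1-\omega-o(1)}$ channels suffice, where $\omega<3$ is the exponent of matrix multiplication. A polynomial separation for unbudgeted width in this example would thus prove $\omega>2$.

## 5 Related Work

**Transition representations.** Ren et al. [2022] derive joint features from the Fourier transform of the noise, which is also our first step. Ni et al. [2023] and Wu and Li [2026] analyze estimation under Tucker and CP assumptions. We derive the required width from the dynamics.

**Commutation and tensor complexity.** Commutators obstruct minimal tensor rank [Strassen, 1983]. Diagonal multiplicative interactions have been linked to commuting transformations in gated and recurrent networks [Memisevic, 2012; Ebrahimi and Memisevic, 2025]. For groups, large irreducible representations force small correlation with product functions [Gowers, 2008], determine the nuclear norm [Derksen, 2016], and embed matrix multiplication [Cohn and Umans, 2003]. The $SO(3)$ example applies these known ideas. Our theorems require no group structure.

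**Trilinear oscillatory integrals.** The closest analytic results concern scalar variables. Christ [2020] obtains an unspecified power gain for curved planar webs. Pham [2026] shows that web curvature produces a two-sided fold, which is the case $d_s=d_a=1$ of the geometry in Proposition B.6(ii). Regrouping variables after Cauchy–Schwarz follows that work and Greenleaf et al. [2022]. Niepla et al. [2018] treat vector variables for integrals of convolution type. When $d_s=d_a$ and $D_aF$ is invertible, the brackets in $\Omega$ are the torsion of the three-web of Chern [1936]. Our additions are the bracket estimates in all dimensions, the commutation criterion, and decompositions that attain the generic lower bounds.

## 6 Discussion and Conclusion

The cost of the Hadamard product is determined by how the controls fail to commute. Storage gives a simple reading. On a grid of mesh $\sigma$ with $d_a\le d_s$, a joint representation has order $d_{\rm joint}\,\sigma^{-d_s-d_a}$ entries and a factored one has order $d_{\rm fac}\,\sigma^{-d_s}$. Commuting systems keep the full saving $\sigma^{-d_a}$, while generic systems keep about its square root. Since $\Omega$ involves only two derivatives of $F$, it can be evaluated in a differentiable simulator before any encoder is trained.

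## A Limitations

We study the density model and $L^2$ loss used in the theory of FaStR. Its implementation fits a trilinear log-ratio, which is a different approximation problem. Our constants depend on $\epsilon$ and the dimensions, and we make no claim about sample complexity or returns. Analyticity excludes contact switching, and the rigid-body example does not cover action repeat. For nongeneric noncommuting systems we bound the exponent but do not always determine it.

## B Proof Details

### B.1 Notation, Conventions, and Cited Results

Put $n=d_s$, $p=d_a$, $\lambda=1/\sigma$, and
$$
\Phi(s,a,\xi)=\xi\cdot F(s,a),\qquad \mathcal O=\operatorname{int}\mathcal S\times\operatorname{int}\mathcal A\times\mathbb R^n .
$$
Channels in the variables $(s,a,\xi)$ may be complex. The nuclear norm $\|T\|_*$ is the infimum of $\sum_k\|g_k\|$ over countable expansions $T=\sum_k g_k$ into channels, which are factored unless stated otherwise. An analytic function on $\mathcal O$ that is not identically zero is nonzero on an open set of full measure.

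A map between manifolds of equal dimension has a *fold* at a point if the kernel of its differential is spanned by one vector $e\neq0$, and its second derivative along $e$ lies outside the range of the differential.

We use four published estimates. In the first two, the operator has kernel $e^{i\lambda\Psi(x,y)}\beta(x,y)$, with $\Psi$ smooth and real, and $\beta$ smooth and supported sufficiently near $(x_0,y_0)$.

- **(H)** If $\Psi_{xy}(x_0,y_0)$ has rank $k$, the $L^2$ operator norm is $O(\lambda^{-k/2})$. This is Hörmander [1973], applied with the remaining variables frozen.
- **(F)** If $x,y\in\mathbb R^N$ and both $(x,y)\mapsto(x,\nabla_x\Psi)$ and $(x,y)\mapsto(y,\nabla_y\Psi)$ have folds at $(x_0,y_0)$, the norm is $O(\lambda^{-N/2+1/6})$ [Melrose and Taylor, 1985; Pan and Sogge, 1990].
- **(CV)** For $A\in C_c^\infty(\mathbb R^{3N})$, the operator with kernel $\int e^{i(x-x')\cdot\zeta}A(x,x',\zeta)\,d\zeta$ has norm at most $C\|A\|_{C^M}$, with $C,M$ depending only on $N$ [Calderón and Vaillancourt, 1972].
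- **(S)** If a real function satisfies $|u^{(k)}|\ge c>0$ on an interval, then $|\{|u|\le\delta\}|\le C_k(\delta/c)^{1/k}$ there [Carbery et al., 1999].

**Proof architecture.** Appendix B.2 reduces width to two local estimates for $e^{i\lambda\Phi}$. Appendix B.3 bounds its nuclear norm, and Appendix B.4 bounds its correlation with one channel. Appendices B.5 and B.6 assemble the results.

### B.2 Reduction to an Oscillatory Tensor

**Lemma B.1.** *Fix a channel type, $\gamma>0$, and an open set $\mathcal O'\subset\mathcal O$ of full measure. Say an estimate holds locally if each point of $\mathcal O'$ has a neighborhood such that it holds for all smooth $b$ compactly supported there, with a constant depending on $b$.*

*(a) Suppose that locally $|\langle be^{i\lambda\Phi},g\rangle|\lesssim\lambda^{-\gamma/2}\|g\|$ for all channels $g$. Then every sum of channels with relative error at most $\epsilon$ satisfies*
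$$
\sum_k\|g_k\|\gtrsim\lambda^{\gamma/2}\|P_\sigma\|, \tag{2}
$$
*and the width is $\gtrsim\lambda^\gamma$.*

*(b) Suppose that locally $\|be^{i\lambda\Phi}\|_*\lesssim\lambda^{\gamma/2}$. Then the width is $\lesssim\lambda^\gamma$.*

*Proof.* We have $\|P_\sigma\|=\lambda^{n/2}\|q\|$. The unitary map
$$
h\mapsto(\lambda/2\pi)^{n/2}\int e^{i\lambda\xi\cdot s'}h(s')\,ds'
$$
preserves channels. It sends $P_\sigma/\|P_\sigma\|$ to $b_0e^{i\lambda\Phi}$, where $b_0$ is the Fourier transform of $q/\|q\|$ in its last variable. Thus $b_0$ is a unit vector independent of $\lambda$. It can be approximated in $L^2$ by $b\in C_c^\infty(\mathcal O')$, and a finite partition of unity extends the local estimates to any such $b$.

(a) Take $\|b-b_0\|\le(1-\epsilon)/4$. A transformed and normalized approximant $g$ has $\|g\|\le2$ and $\operatorname{Re}\langle b_0e^{i\lambda\Phi},g\rangle\ge1-\epsilon$. Hence $|\langle be^{i\lambda\Phi},g\rangle|\ge(1-\epsilon)/2$, which gives (2). Under the budget, the left side of (2) is at most $\sqrt d\,\|P_\sigma\|$.

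(b) Take $\|b-b_0\|\le\epsilon/2$, invert the transform, and take real parts. The real part of a complex channel is a sum of at most four real channels of no larger norm. We obtain a real sum $\sum g_k$ within $\epsilon/2$ of $P_\sigma/\|P_\sigma\|$, with $W=\sum\|g_k\|\lesssim\lambda^{\gamma/2}$.

Now use Maurey's sampling argument [Pisier, 1981]. Draw $d$ indices independently with probabilities $\|g_k\|/W$, and give each draw the channel $Wg_k/(d\|g_k\|)$. These channels have total energy $W^2/d$. Their sum has mean squared distance at most $W^2/d$ from $\sum g_k$. For $d=\lceil4W^2/\epsilon^2\rceil$, some outcome satisfies (1) after rescaling. ∎

### B.3 Nuclear-Norm Upper Bounds

Multiplication by a function of modulus at most one that depends on only one of $s,a,\xi$ does not increase $\|\cdot\|_*$. Separate changes of variables affect it as they affect $L^2$ norms.

We also use a **multiplier rule**. On a fixed bounded box, multiplication by a function whose derivatives are bounded on a fixed larger box costs only a constant factor. To see this, cut the function off and expand it in an absolutely convergent Fourier series. Each exponential is a product over $s,a,\xi$. These facts hold for both channel types.

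**Lemma B.2 (Additive phases).** *Let $R\ge1$. Let $G(\xi,x)$, $x\in\mathbb R^k$, be smooth and supported in a fixed cube, with $|\partial_x^\nu G|\lesssim R^{|\nu|}$ for $|\nu|\le k$. Then on that cube*
$$
G=\sum_{\ell\in\mathbb Z^k}G_\ell(\xi)e^{ic\ell\cdot x},\qquad \sum_\ell\|G_\ell\|\lesssim R^{k/2},
$$
*where $c$ depends only on the cube.*

*Proof.* Parseval gives $\sum(1+|\ell|/R)^{2k}\|G_\ell\|^2\lesssim1$, while $\sum(1+|\ell|/R)^{-2k}\lesssim R^k$. Apply Cauchy–Schwarz. ∎

Substituting $x=u(s)+v(a)$ turns this series into channels whose action factors have modulus one.

**Lemma B.3 (Bilinear phases).** *Let $B,C$ be real $n\times p$ matrices with $\operatorname{rank}(B^\top C-C^\top B)\le r$, where $r$ is even. On a fixed bounded box, uniformly for $R\ge1$ and bounded $B,C$,*
$$
\big\|e^{iR(\xi\cdot s+\xi\cdot Ba+s\cdot Ca)}\big\|_*\lesssim R^{n/2+r/4}.
$$

*Proof.* First let $r=0$. The Hermitian product is then real on the real subspace $\{Ba+iCa\}\subset\mathbb C^n$. So this subspace lies in $U\mathbb R^n$ for some unitary $U$.

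The real and imaginary parts of the symmetric unitary matrix $UU^\top$ commute. Hence $UU^\top=OD^2O^\top$, with $O$ real orthogonal and $D=\operatorname{diag}(e^{i\vartheta_j})$. The matrix $V=D^{-1}O^\top U$ is unitary with $VV^\top=I$, so it is real, and $U\mathbb R^n=OD\mathbb R^n$.

Rotate $s$ and $\xi$ by $O$ and enlarge the box. The phase becomes
$$
\sum_{j=1}^n\Big(\xi_js_j+t_j(a)\,(\xi_j\cos\vartheta_j+s_j\sin\vartheta_j)\Big),
$$
with bounded linear forms $t_j$. If $|\sin\vartheta_j|\le|\cos\vartheta_j|$, put $v=t_j\cos\vartheta_j$ and $\tau=\tan\vartheta_j$. The $j$-th term equals
$$
\xi_j(s_j+v)+\tfrac\tau2(s_j+v)^2-\tfrac\tau2s_j^2-\tfrac\tau2v^2 .
$$
Apply Lemma B.2 with $k=1$ to a cutoff of $e^{iR(\xi_jx+\tau x^2/2)}$. This expands the $j$-th exponential at cost $O(R^{1/2})$, with action factors of modulus one. If $|\sin\vartheta_j|>|\cos\vartheta_j|$, exchange the roles of $s_j$ and $\xi_j$. Multiplying the $n$ expansions gives $O(R^{n/2})$.

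For general $r$, the skew form $B^\top C-C^\top B$ vanishes on a subspace $L$ of codimension $r/2$. Write $a=a'+a''$ with $a'\in L$ and $a''\in L^\perp$. Cut the range of $a''$ into $O(R^{r/2})$ cubes of side $1/R$.

On one cube put $a''=a_0''+w/R$. This rescaling contributes $R^{-r/4}$. Each term containing $a_0''$ depends on $s$ alone or $\xi$ alone. The terms containing $w$ fall under the multiplier rule. What remains is the case $r=0$ on $L$. The total is $O(R^{r/2}R^{-r/4}R^{n/2})$. ∎

**Proposition B.4.** *Let $b\in C_c^\infty(\mathcal O)$ and $T=be^{i\lambda\Phi}$.*

*(i) The joint nuclear norm of $T$ is $O(\lambda^{n/2})$, and $\|T\|_*\lesssim\lambda^n$.*

*(ii) $\|T\|_*\lesssim\lambda^{n/2+p/6+r/12}$.*

*(iii) If the controls commute, then $\|T\|_*\lesssim\lambda^{n/2}$ locally on an open set of full measure.*

*Proof.* (i) Cut the range of $\xi$ into $O(\lambda^n)$ cubes of side $1/\lambda$. After rescaling a cube with center $\xi_0$, the multiplier rule replaces $T$ by $e^{i\lambda\Phi(s,a,\xi_0)}$. On the original cube this is a joint channel of norm $O(\lambda^{-n/2})$. Cutting both $s$ and $\xi$ in this way gives $O(\lambda^{2n})$ factored channels of norm $O(\lambda^{-n})$.

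(ii) Put $R=\lambda^{1/3}$. Cover the support of $b$ by $O(R^{2n+p})$ disjoint cubes of side $1/R$. Rescaling a cube to unit size contributes $R^{-n-p/2}$.

Expand $\lambda\Phi$ to second order at the center. Since $\lambda R^{-3}=1$, the rescaled remainder has bounded derivatives, and the multiplier rule removes it together with $b$. Terms in only one of $s,a,\xi$ are free. Let $A=D_sF$ at the center and take $As$ as the new state variable. The remaining phase is that of Lemma B.3, with $B=D_aF$ and $C=A^{-\top}\Phi_{sa}$. Using $\partial_{a_j}F=D_sF\,Z_j$,
$$
(B^\top C)_{ij}=Z_i\cdot\nabla_s(\xi\cdot\partial_{a_j}F)
=\xi\cdot D_s^2F(Z_i,Z_j)+\xi\cdot A\,(DZ_j)Z_i .
$$
Thus $B^\top C-C^\top B=\Omega$. Summing over cubes gives $R^{2n+p}R^{-n-p/2}R^{n/2+r/4}=\lambda^{n/2+p/6+r/12}$.

(iii) Let $k$ be the largest dimension of $\operatorname{span}\{Z_i^a(s):i\le p,\ a\in\mathcal A\}$. By analyticity it is attained on an open set of states of full measure.

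Near such a state choose $k$ independent fields from this family. They commute, so they equal $\partial_{x_1},\dots,\partial_{x_k}$ in some coordinates $s=(x,y)\in\mathbb R^k\times\mathbb R^{n-k}$. Every $Z_i^a$ lies in their span and commutes with them. Hence $Z_i^a=c_i(y,a)\cdot\partial_x$, which means $\partial_{a_i}F=c_i(y,a)\cdot\partial_xF$. Integrating along the segment from $a_0$ to a nearby $a$ gives
$$
F(x,y,a)=F\big(x+v(y,a),\,y,\,a_0\big),\qquad
v=\int_0^1\sum_i(a-a_0)_i\,c_i\big(y,a_0+\tau(a-a_0)\big)\,d\tau .
$$
Cut the range of $y$ into $O(\lambda^{n-k})$ cubes of side $1/\lambda$, and freeze $y$ on each by the multiplier rule. Lemma B.2 with $R=\lambda$ bounds each piece by $O(\lambda^{-(n-k)/2}\lambda^{k/2})$. The sum is $O(\lambda^{n/2})$. ∎

### B.4 Correlation with a Single Channel

Fix $z=(s,a,\xi)\in\mathcal O$. For $\alpha$ near $a$, let $t(\alpha)$ be the solution near $s$ of $F(t,\alpha)=F(s,a)$. Define $E_z(\alpha)\in\mathbb R^p$ by
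$$
E_{z,i}(\alpha)=\xi\cdot\Big(D_sF(s,a)\,Z_i^\alpha(s)-\partial_{a_i}F\big(t(\alpha),\alpha\big)\Big).
$$
Then $E_z(a)=0$. For $e\in\mathbb R^p$, put $Z_e^a=\sum_i e_iZ_i^a$, let $\partial_e$ denote the derivative in $a$ along $e$, and set
$$
\Gamma(z,e)=\xi\cdot D_sF(s,a)\,[Z_e^a,\partial_eZ_e^a](s).
$$

**Lemma B.5.** *We have $DE_z(a)=\Omega(z)^\top$ and $e\cdot D^2E_z(a)(e,e)=\Gamma(z,e)$. If the controls do not commute, there is $k\ge1$ such that $D^kE_z(a)\ne0$ for all $z$ in an open set of full measure.*

*Proof.* Put $a_\tau=a+\tau e$ and $t_\tau=t(a_\tau)$, so that $\dot t_\tau=-Z_e^{a_\tau}(t_\tau)$. For any vector field $W$, the chain rule and $\partial_eF=D_sF\,Z_e$ give
$$
\frac{d}{d\tau}\Big(D_sF(t_\tau,a_\tau)W(t_\tau)\Big)=-D_sF(t_\tau,a_\tau)\,[Z_e^{a_\tau},W](t_\tau). \tag{3}
$$
Integrating with $W=Z_i^{a_h}$ yields
$$
E_{z,i}(a+he)=\int_0^h\xi\cdot D_sF(t_\tau,a_\tau)\,[Z_e^{a_\tau},Z_i^{a_h}](t_\tau)\,d\tau .
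$$
The first identity follows. The second follows because $[Z_e^{a_\tau},Z_e^{a_h}]=(h-\tau)[Z_e^a,\partial_eZ_e^a]+O(h^2)$.

Each $D^kE_z(a)$ is analytic in $z$. Suppose all of them vanish identically. Then $D_sF(s,a)Z_i^\alpha(s)=\partial_{a_i}F(t(\alpha),\alpha)$ on an open set of $(s,a,\alpha)$. For fixed $\alpha$, the right side depends on $(s,a)$ only through $F(s,a)$. So the left side is constant along the curves $(t_\tau,a_\tau)$. By (3), $[Z_j^a,Z_i^\alpha]=0$ on an open set, and hence everywhere. ∎

**Proposition B.6.** *Let $z_0=(s_0,a_0,\xi_0)\in\mathcal O$. For smooth $b$ supported sufficiently near $z_0$, every factored channel $g$ satisfies*
$$
|\langle be^{i\lambda\Phi},g\rangle|^2\lesssim\lambda^{-n-\theta}\|g\|^2
$$
*in each of the following cases:*

*(i) $\theta=\frac12\operatorname{rank}\Omega(z_0)$.*

*(ii) $\theta=\frac p2-\frac16$, if $\ker\Omega(z_0)$ is spanned by a vector $e$ with $\Gamma(z_0,e)\ne0$.*

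*(iii) $\theta=\frac1{6k}$, if $D^kE_{z_0}(a_0)\ne0$.*

*Proof.* **Removing the action factor.** Write $\bar g=f(s)u(a)h(\xi)$ with factors of unit norm. By Cauchy–Schwarz, the left side is at most
$$
\int\Big|\iint e^{i\lambda\Phi(s,\alpha,\xi)}\,b\,f(s)h(\xi)\,ds\,d\xi\Big|^2d\alpha .
$$
Expand the square, with $(t,\eta)$ as the second copy of $(s,\xi)$, and regroup the variables as $x=(s,\eta)$ and $y=(t,\xi)$. The result pairs the unit vectors $f(s)\bar h(\eta)$ and $\bar f(t)h(\xi)$ through the kernel
$$
K(x,y)=\int e^{i\lambda\Psi(x,y,\alpha)}\beta(x,y,\alpha)\,d\alpha,
\qquad
\Psi=\xi\cdot F(s,\alpha)-\eta\cdot F(t,\alpha),
$$
where $\beta=b(s,\alpha,\xi)\bar b(t,\alpha,\eta)$. It suffices to prove $\|K\|_{\rm op}\lesssim\lambda^{-n-\theta}$. The base point is $x_0=y_0=(s_0,\xi_0)$, $\alpha=a_0$.

We have $\nabla_x\Psi=\big(D_sF(s,\alpha)^\top\xi,\,-F(t,\alpha)\big)$, so $\Psi_{xy}$ is invertible. Let $y=Y(x,\zeta,\alpha)$ solve $\nabla_x\Psi=\zeta$ locally, and let $\zeta_0$ be the base value of $\zeta$. At $(x_0,\zeta_0)$ these equations say that $t=t(\alpha)$ and $D_sF(s_0,\alpha)^\top\xi=D_sF(s_0,a_0)^\top\xi_0$. Therefore
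$$
(\nabla_\alpha\Psi)\big(x_0,Y(x_0,\zeta_0,\alpha),\alpha\big)=E_{z_0}(\alpha). \tag{4}
$$

**Cases (i) and (ii).** Take a smooth $\chi$ supported near $0\in\mathbb R^p$ with $\int\chi=1$. Define a kernel on $\mathbb R^{2n+p}$ by
$$
\widetilde K\big((x,v),(y,w)\big)=e^{i\lambda\Psi(x,y,v+w)}\,\beta(x,y,v+w)\,\chi(v).
$$
It has compact support and $K=\iint\widetilde K\,dv\,dw$, so $\|K\|_{\rm op}\lesssim\|\widetilde K\|_{\rm op}$.

For this phase, the first map in (F) is $(x,v,y,w)\mapsto(x,v,\nabla_x\Psi,\nabla_\alpha\Psi)$. Use $(x,v,\zeta,\alpha)$ as source coordinates, with $\zeta=\nabla_x\Psi$ and $\alpha=v+w$. The map preserves the first three coordinates. At their base values, its last component is $E_{z_0}(\alpha)$ by (4). By Lemma B.5, the mixed Hessian therefore has rank $2n+\operatorname{rank}\Omega(z_0)$, and (H) proves (i).

In case (ii), $DE_{z_0}(a_0)$ is skew-symmetric with kernel $\mathbb Re$, so its range is $e^\perp$. The condition $\Gamma(z_0,e)\ne0$ says that $D^2E_{z_0}(a_0)(e,e)$ lies outside this range. Thus the first map has a fold. Exchanging $(x,v)$ with $(y,w)$ negates the phase, and the phase depends on $v,w$ only through their sum. So the second map also has a fold, and (F) with $N=2n+p$ proves (ii).

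**Case (iii).** Choose $i$ and a direction $e$ with $\partial_e^kE_{z_0,i}(a_0)\ne0$. We split the amplitude as in velocity averaging [Golse et al., 1988]. Put $\delta=\lambda^{-1/3}$ and $\beta_1=\beta\,\chi_1(\partial_{\alpha_i}\Psi/\delta)$, where $\chi_1$ is smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$.

On the support of $\beta-\beta_1$, each integration by parts in $\alpha_i$ gains $(\lambda\delta^2)^{-1}=\lambda^{-1/3}$. That part of $K$ decays faster than any power of $\lambda$.

The rest is $K_1=\int K^\alpha d\alpha$, where $K^\alpha$ has kernel $e^{i\lambda\Psi}\beta_1$. Cauchy–Schwarz in $\alpha$ gives
$$
\|K_1\|_{\rm op}^2\lesssim\Big\|\int K^\alpha (K^{\alpha})^*\,d\alpha\Big\|_{\rm op}.
$$
Write $\Psi(x,y,\alpha)-\Psi(x',y,\alpha)=(x-x')\cdot\zeta$, where
$$
\zeta=\int_0^1\nabla_x\Psi\big(x'+\tau(x-x'),y,\alpha\big)\,d\tau .
$$
Near the base point we can solve for $y=y(x,x',\zeta,\alpha)$. The operator $\int K^\alpha(K^\alpha)^*d\alpha$ then has kernel $\int e^{i\lambda(x-x')\cdot\zeta}A\,d\zeta$, with
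$$
A(x,x',\zeta)=\int\beta_1(x,y,\alpha)\,\bar\beta_1(x',y,\alpha)\,\big|\det\partial_\zeta y\big|\,d\alpha .
$$

By (4), the function $\alpha\mapsto(\partial_{\alpha_i}\Psi)(x,y(x,x',\zeta,\alpha),\alpha)$ equals $E_{z_0,i}$ when $(x,x',\zeta)=(x_0,x_0,\zeta_0)$. Its $k$-th derivative along $e$ is therefore bounded away from zero on a fixed product neighborhood of the base point. By (S) and Fubini, the integrand defining $A$ is supported on a set of $\alpha$ of measure $O(\delta^{1/k})$. Hence $|\partial^\nu A|\lesssim\delta^{1/k-|\nu|}$ for every $\nu$.

Rescale $x,x',\zeta$ by $\lambda^{-1/2}$. This produces a factor $\lambda^{-2n}$. Since $\lambda^{-1/2}\le\delta$, every derivative of the rescaled amplitude is $O(\delta^{1/k})$. Now (CV) gives $\|K_1\|_{\rm op}^2\lesssim\lambda^{-2n}\delta^{1/k}$, which is (iii). ∎

### B.5 Proofs of Theorems 3.1–3.3

In each case, Lemma B.1 converts the stated estimates into bounds on width.

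*Proof of Theorem 3.1.* The mixed Hessian of $\Phi$ between $(s,a)$ and $\xi$ has rank $n$. So (H) and Proposition B.4(i) give $d_{\rm joint}\asymp\lambda^n$. The matrix $\Omega$ has rank $r$ on an open set of full measure, so Proposition B.6(i) gives $d_{\rm fac}\gtrsim\lambda^{n+r/2}$. Proposition B.4(i) and (ii) give the upper bounds $\lambda^{2n}$ and $\lambda^{n+p/3+r/6}$. ∎

*Proof of Theorem 3.2.* If the controls commute, use Proposition B.4(iii) and $d_{\rm fac}\ge d_{\rm joint}$. Otherwise Lemma B.5 and Proposition B.6(iii) give $\kappa=1/(6k)$. ∎

*Proof of Theorem 3.3.* Put $k=\min(\lfloor p/2\rfloor,n)$, and define an analytic function $\Delta_0$ on $\mathcal O$ as follows.

- If $p$ is even or $p\ge2n$, let $\Delta_0$ be the leading $2k\times2k$ minor of $\Omega$.
- If $p=2k+1<2n$, let $e(z)$ have entries $(-1)^i\operatorname{Pf}\Omega^{(i)}$, where $\Omega^{(i)}$ omits row and column $i$ and the empty Pfaffian is one. This vector spans $\ker\Omega$ when the rank is $p-1$, and is zero otherwise. Let $\Delta_0=\Gamma(z,e(z))$.

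If $\Delta_0\not\equiv0$, then Proposition B.6(i) or (ii), respectively, applies on an open set of full measure and gives the stated lower bound. Theorem 3.1 gives the matching upper bound, because $r\le2\lfloor p/2\rfloor$.

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. To obtain $\Delta$, set $\xi=\mathbf e_n$ in $\Delta_0$ and clear denominators with a power of $\det D_sF$. It remains to find a control-affine map with $\Delta\ne0$. In the first case take
$$
F=s+\sum_{i\le k}a_i\,\mathbf e_i+\Big(\sum_{i\le k}a_{k+i}\,s_i\Big)\mathbf e_n .
$$
At $(s,a)=0$, the only nonzero brackets are $[Z_i,Z_{k+i}]=\mathbf e_n$ and their reverses, so $\Delta\ne0$.

In the second case add $a_p(1+s_n^2)\mathbf e_n$. Since $k<n$, the brackets with $Z_p$ vanish at the origin, so $\ker\Omega$ is the last action axis. On that axis,
$$
Z_p^a=\frac{1+s_n^2}{1+2a_ps_n}\,\mathbf e_n,
$$
which gives $[Z_p,\partial_{a_p}Z_p]=-2\mathbf e_n$ at the origin. Again $\Delta\ne0$. ∎

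### B.6 Proof of Proposition 3.4

Order the channels $g_k=\phi_{s,k}\phi_{a,k}m_k$ by decreasing norm, padding with zeros, and put $N=\|\phi_s\|\|\phi_a\|\|m\|$. Hölder's inequality gives $\sum_k\|g_k\|^{2/3}\le N^{2/3}$, so $\|g_k\|\le Nk^{-3/2}$.

Let $D+1$ be the joint width at relative error $\big(1-(1-\epsilon)^2/4\big)^{1/2}$. Then $D\asymp\lambda^n$. Let $\Pi$ be the orthogonal projection in $s'$ onto the span of $m_1,\dots,m_D$. Since $\Pi P_\sigma$ has joint rank at most $D$, Pythagoras gives $\|\Pi P_\sigma\|\le\frac{1-\epsilon}2\|P_\sigma\|$.

It follows that $(I-\Pi)g=\sum_{k>D}(I-\Pi)g_k$ approximates $P_\sigma$ with relative error at most $(1+\epsilon)/2$. Each summand is a factored channel of norm at most $\|g_k\|$. Inequality (2) at this error level gives
$$
\lambda^{(n+\theta)/2}\,\lambda^{n/2}\;\lesssim\;\sum_{k>D}\|g_k\|\;\le\;2ND^{-1/2},
$$
so $N\gtrsim\lambda^{(3n+\theta)/2}$. For noncommuting controls we may take $\theta=\kappa>0$.

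For commuting controls, take $d\asymp\lambda^n$ channels satisfying (1), and scale the three factors of each channel to have equal norms. Then
$$
N=\Big(\sum_k\|g_k\|^{2/3}\Big)^{3/2}\le d\,\Big(\sum_k\|g_k\|^2\Big)^{1/2}\lesssim\lambda^{3n/2}. \qquad ∎
$$
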